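# A Short Proof of the Variance-Dependent Bound for Best Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ arms with unknown reward distributions on $[0,1]$, variances $\sigma_i^2$ and reward gaps $\Delta_i$. Lu, Tao and Zhang (2021) proved that the best arm can be found with probability $1-\delta$ from
$$O\left(\sum_{i=1}^n\left(\frac{\sigma_i^2}{\Delta_i^2}+\frac1{\Delta_i}\right)\left(\ln\delta^{-1}+\ln\ln\Delta_i^{-1}\right)\right)$$
samples. Their proof rests on a form of median elimination that groups the arms by estimated variance. We prove the same theorem without grouping or eliminating arms. Our algorithm repeatedly samples the two arms with the largest upper confidence bounds, and at geometrically spaced times it tests the current leader on fresh samples. The analysis consists of four short lemmas and uses only the inequalities of Bernstein and Markov.

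## 1 Introduction

In a stochastic multi-armed bandit, a player has access to $n\ge2$ arms. Each sample of arm $i$ is an independent draw from an unknown distribution on $[0,1]$ with mean $\theta_i$ and variance $\sigma_i^2$. For the analysis we label the arms so that $\theta_1>\theta_2\ge\dots\ge\theta_n$; the player does not know this order. The *best arm identification* problem is to output arm 1 with probability at least $1-\delta$ while taking few samples. We write
$$\Delta_i=\theta_1-\theta_i\quad(i\ge2),\qquad \Delta_1=\Delta_2,\qquad h_i=\frac{\sigma_i^2}{\Delta_i^2}+\frac1{\Delta_i}.$$

Estimating the single mean $\theta_i$ to within a fraction of $\Delta_i$ takes $O(h_i\ln\delta^{-1})$ samples. If all $n$ estimates must be correct at once, a union bound adds $\ln n$ to $\ln\delta^{-1}$. Avoiding this term is the main difficulty in the theorem of Lu, Tao and Zhang [12]. We show that a suitable sampling rule avoids it with very little work.

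### 1.1 Related Works

Even-Dar et al. [6] introduced Median Elimination. Using it as a subroutine, Karnin et al. [11] obtained the sample complexity $O(\sum_{i\ge2}\Delta_i^{-2}(\ln\delta^{-1}+\ln\ln\Delta_i^{-1}))$. Jamieson et al. [7] reached the same bound with lil'UCB, an algorithm based on upper confidence bounds (UCBs). Chen et al. [5] refined the bound in terms of gap entropy, and the associated conjectures were recently settled by Aronow et al. [1] and Yao et al. [18]. None of these bounds adapts to the variances of the individual arms.

The LUCB algorithm of Kalyanakrishnan et al. [9] samples the empirically best arm together with a challenger. Its refinements LUCB++ [15] and lil-KLUCB [16] use the fact that correctness requires only the UCB of the best arm to be valid. They still take a union bound over the lower confidence bounds, which leaves a factor $\ln n$ in the term for the best arm.

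Lu et al. [12] proved the variance-dependent bound with no $\ln n$, together with a lower bound that matches it up to doubly logarithmic terms. Their algorithm sorts the arms into buckets by estimated variance and runs median elimination in each bucket. Iterating this gives an $\epsilon$-optimal arm, which is then used inside an outer elimination loop. The proof involves eight procedures and some thirty intermediate statements, including a detailed account of the arms placed in wrong buckets. We know of no simpler proof in the literature, and recent work of Balagopalan et al. [3] uses this algorithm as a black box. Lu et al. suggested UCB-style algorithms as a direction for further work.

The ingredients of our proof have the following sources.

- The confidence interval is of empirical Bernstein type [2, 13], used on a geometric grid of sample sizes as in [14].
- Sampling two arms per step, and charging the step to an arm on the wrong side of a fixed threshold, comes from LUCB [9]. Jourdan and Degenne [8] choose their leader by a UCB, and Yang et al. [17] choose both of their candidate arms by UCBs.
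- Letting suboptimal arms have invalid confidence bounds, and controlling the sum of the resulting delays, comes from [7, 15]. Our use of Markov's inequality on the excess cost follows [12].
- Finding a candidate and then verifying it separately is the framework of Karnin [10].

Our contribution is the combination of these ideas, and the short proof that it allows.

### 1.2 Our Results

We reprove the main theorem of [12]. As in that paper, $\ln\ln\Delta_i^{-1}$ stands for $\ln(e+\ln\Delta_i^{-1})$. All hidden constants are absolute.

**Theorem 1.1 (Restatement of Theorem 3.1).** *For every $\delta\in(0,1)$, with probability at least $1-\delta$, the algorithm* $\mathrm{TwoUCB}(n,\delta)$ *outputs the best arm after at most*
$$O\left(\sum_{i=1}^n\left(\frac{\sigma_i^2}{\Delta_i^2}+\frac1{\Delta_i}\right)\left(\ln\delta^{-1}+\ln\ln\Delta_i^{-1}\right)\right)\tag{1}$$
*samples.*

The algorithm knows neither the gaps nor the variances. As in [12], a general transformation from [5] then gives a bound in expectation.

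**Corollary 1.2.** *For every $\delta\in(0,1)$, there is an algorithm that outputs the best arm with probability at least $1-\delta$ and whose expected number of samples is bounded by (1).*

### 1.3 Organization and Proof Outline

Section 2 builds a confidence interval from one batch of samples. Section 3 presents the algorithm and proves Theorem 1.1 from three observations.

First, only one arm is tested in each round, and the test uses fresh samples. Correctness therefore needs a union bound over rounds and over the batches of arm 1, but none over arms.

Second, a bad estimate of a suboptimal arm during exploration can only delay the algorithm. Delays add up, so their total is controlled by linearity of expectation.

Third, of the two arms sampled in a step, at least one is suboptimal. As long as some suboptimal arm has a UCB at or above $(\theta_1+\theta_2)/2$, every step samples such an arm. Once there is none, the best arm is the leader, and it passes the test when the batch is large enough.

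Section 4 concludes. Appendix A states Bernstein's inequality, and Appendix B proves Corollary 1.2.

## 2 Variance-Dependent Confidence Intervals

For $k\ge1$, let
$$\delta_k=\frac{\delta}{10k^2},\qquad m_k=2^{k+1}\left\lceil\ln\frac4{\delta_k}\right\rceil .$$
Then $\sum_k\delta_k<\delta/4$. The ceiling is at least 4, and it increases by at most 2 when $k$ increases by 1. Hence
$$2m_k\le m_{k+1}\le3m_k,\qquad m_1+\dots+m_k<2m_k.\tag{2}$$

A *batch of level $k$* consists of $m_k$ independent samples $X_1,\dots,X_{m_k}$ of one arm. Let $\hat\theta$ be their mean, and let $\hat\sigma^2=\frac1{m_k}\sum_s(X_s-\hat\theta)^2$. The *interval* of the batch is
$$[\hat\theta-\rho,\ \hat\theta+\rho],\qquad\text{where }\ \rho=\hat\sigma\eta+3\eta^2\ \text{ and }\ \eta=2^{-k/2}.$$

For the analysis, put $k_i=\lceil\log_2(64h_i)\rceil$. Call a level-$k$ batch of arm $i$ *good* if its interval contains $\theta_i$ and, in case $k\ge k_i$, has length less than $\Delta_i/2$.

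**Lemma 2.1.** *A level-$k$ batch of any arm is good with probability at least $1-\delta_k$.*

**Proof.** We drop the subscript $i$ from $\theta_i,\sigma_i,\Delta_i,h_i$. Let $Y_s=(X_s-\theta)^2$, and let $\bar Y$ be the average of the $Y_s$. Then $Y_s\in[0,1]$, $\mathbb E Y_s=\sigma^2$, and $\operatorname{Var}Y_s\le\mathbb EY_s^2\le\sigma^2$.

Set $w=\sigma\eta+\eta^2/2$, so that $w^2=\sigma\eta w+\eta^2w/2\ge\eta^2(\sigma^2+w/3)$. By Bernstein's inequality (Proposition A.1), each of the bounds
$$|\hat\theta-\theta|\le w,\qquad|\bar Y-\sigma^2|\le w$$
fails with probability at most $2e^{-m_k\eta^2/2}\le\delta_k/2$. Suppose that both hold. Since $\hat\sigma^2=\bar Y-(\hat\theta-\theta)^2$ and $|\hat\theta-\theta|\le1$, we have
$$|\hat\sigma^2-\sigma^2|\le2w=2\sigma\eta+\eta^2 .$$
This says that $\hat\sigma^2\le(\sigma+\eta)^2$ and $(\sigma-\eta)^2\le\hat\sigma^2+2\eta^2$. Thus $\hat\sigma\le\sigma+\eta$ and $\sigma\le\hat\sigma+\frac52\eta$, which give
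$$w\le\rho\le\sigma\eta+4\eta^2 .$$
By the left inequality, the interval contains $\theta$. If $k\ge k_i$, then $\eta^2\le1/(64h)$, so $\sigma\eta\le\Delta/8$ and $\eta^2\le\Delta/64$. The right inequality then gives $\rho\le\Delta/8+\Delta/16<\Delta/4$. ∎

## 3 The Main Variance-Dependent Algorithm

Let $M=\sum_{i=1}^n m_{k_i}$.

**Theorem 3.1.** *With probability at least $1-\delta$,* $\mathrm{TwoUCB}(n,\delta)$ *outputs the best arm after fewer than $72M$ samples. Moreover, $M$ is bounded by (1).*

The algorithm takes *exploration* samples and *verification* samples, and keeps the two kinds separate. The exploration samples of each arm are cut, in order of arrival, into disjoint batches of levels $1,2,3,\dots$. Ties are broken by any fixed rule.

> **Algorithm 1:** $\mathrm{TwoUCB}(n,\delta)$
>
> Set $U_i\leftarrow1$ for every arm $i$. In round $r=1,2,\dots$, do the following.
>
> 1. **Explore.** Repeat this *step* $m_r$ times. Take one exploration sample from each of the two arms with the largest $U_i$. If an arm $i$ thereby completes a batch, replace $U_i$ by the minimum of $U_i$ and the upper endpoint of that batch's interval.
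> 2. **Verify.** Let $a_r$ be the arm with the largest $U_i$. Draw a fresh level-$r$ batch of arm $a_r$, and let $L_r$ be the lower endpoint of its interval. If $L_r>U_i$ for all $i\ne a_r$, output $a_r$ and stop.

For the analysis, draw in advance one exploration batch and one verification batch for each arm and each level, all independently. The verification samples affect only the time of stopping, so we may let the exploration continue forever. This defines the values $U_i$ after every step, and the leaders $a_r$ for every $r$, as functions of the exploration batches alone.

### 3.1 Correctness

Let $\mathcal E_1$ be the event that all exploration batches of arm 1 are good and that, for every $r$, the level-$r$ verification batch of $a_r$ is good.

**Lemma 3.2.** *We have $\Pr[\mathcal E_1]\ge1-\delta/2$. On $\mathcal E_1$, the inequality $U_1\ge\theta_1$ holds at all times, and no arm other than arm 1 is output.*

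**Proof.** By Lemma 2.1, the level-$k$ exploration batch of arm 1 fails to be good with probability at most $\delta_k$. The leader $a_r$ is independent of the verification batches. Conditioning on $a_r$, we see that its level-$r$ verification batch fails to be good with probability at most $\delta_r$. So $\mathcal E_1$ fails with probability at most $2\sum_k\delta_k<\delta/2$.

On $\mathcal E_1$, the value $U_1$ is a minimum of numbers that are at least $\theta_1$. If $a_r\ne1$, then $L_r\le\theta_{a_r}<\theta_1\le U_1$, so $a_r$ is not output. ∎

### 3.2 Sample Complexity

For $i\ge2$, let $K_i$ be the least $k\ge k_i$ such that the level-$k$ exploration batch of arm $i$ is good. Let $\mathcal E_2$ be the event that $\sum_{i\ge2}m_{K_i}\le2M$.

**Lemma 3.3.** $\Pr[\mathcal E_2]\ge1-\delta/2$.

**Proof.** The batches are independent, so Lemma 2.1 gives $\Pr[K_i\ge k_i+j]\le(\delta/10)^j$. In particular, $K_i$ is almost surely finite. By (2),
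$$\mathbb E[m_{K_i}-m_{k_i}]\le\sum_{j\ge1}\left(\frac{\delta}{10}\right)^j3^j\,m_{k_i}\le\frac\delta2\,m_{k_i}.$$
The nonnegative variable $\sum_{i\ge2}(m_{K_i}-m_{k_i})$ therefore has mean at most $\delta M/2$. By Markov's inequality, it exceeds $M$ with probability at most $\delta/2$. ∎

Let $\mu=(\theta_1+\theta_2)/2$. Call an arm $i\ge2$ *open* while $U_i\ge\mu$. Since $U_i$ never increases, an arm that ceases to be open never reopens.

**Lemma 3.4.** *On $\mathcal E_2$, no arm is open after $4M$ steps.*

**Proof.** We claim that a step which begins with some open arm $i$ samples an open arm. This is clear if it samples $i$. Otherwise, one of the two sampled arms is some $j\ge2$. The sampling rule gives $U_j\ge U_i\ge\mu$, so $j$ is open.

Once an arm $i\ge2$ completes its batch of level $K_i$, we have $U_i<\theta_i+\Delta_i/2\le\mu$. Hence arm $i$ receives at most $m_1+\dots+m_{K_i}<2m_{K_i}$ exploration samples while it is open. By the claim, fewer than $2\sum_{i\ge2}m_{K_i}\le4M$ steps begin with an open arm. ∎

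**Proof of Theorem 3.1.** By Lemmas 3.2 and 3.3, the event $\mathcal E_1\cap\mathcal E_2$ has probability at least $1-\delta$. Assume that it holds. Let $r$ be the least index with $m_r\ge4M$. Since $m_{k_1}\le M$, we have $r>k_1$, and (2) gives $m_r\le3m_{r-1}<12M$.

After the exploration in round $r$, Lemmas 3.4 and 3.2 give $U_i<\mu<U_1$ for all $i\ge2$. So $a_r=1$. Its verification batch is good and has level $r>k_1$, whence
$$L_r>\theta_1-\Delta_1/2=\mu>U_i\qquad\text{for all }i\ge2 .$$
The algorithm therefore stops by round $r$, and by Lemma 3.2 it outputs arm 1. Round $s$ takes $3m_s$ samples, so by (2) the total is less than $6m_r<72M$.

Finally, $1\le h_i\le2\Delta_i^{-2}$ and $2^{k_i}<128h_i$, so $k_i\le8+2\log_2\Delta_i^{-1}$. Thus
$$m_{k_i}\le256\,h_i\left\lceil\ln\frac{40k_i^2}{\delta}\right\rceil=O\Big(h_i\big(\ln\delta^{-1}+\ln(e+\ln\Delta_i^{-1})\big)\Big).$$
Summing over $i$ bounds $M$ by (1). ∎

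## 4 Conclusion and Future Works

We have proved the upper bound of Lu, Tao and Zhang with a UCB-style algorithm. The variances enter only through Lemma 2.1, which concerns a single batch of a single arm. The rest of the argument counts samples and never compares the variances of two arms, so no grouping is needed.

We have not optimized the constants, and we make no claim about empirical performance. It would be useful to know how much is gained by pooling the batches. It would also be interesting to find a variance-dependent form of the gap-entropy bounds of [1, 18].

## Appendix A Concentration Inequality

**Proposition A.1 (Bernstein's inequality; see [4, Chapter 2]).** *Let $Z_1,\dots,Z_m$ be i.i.d. with values in $[0,1]$ and variance at most $v$. For every $w>0$,*
$$\Pr\left[\left|\frac1m\sum_{s=1}^mZ_s-\mathbb EZ_1\right|>w\right]\le2\exp\left(-\frac{mw^2}{2(v+w/3)}\right).$$

## Appendix B Proof of Corollary 1.2

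This is the interleaving argument of [5], which is also used in [12]. For $j\ge1$, let $A_j$ be a copy of $\mathrm{TwoUCB}(n,\delta/2^j)$ with its own independent samples. At time $t=1,2,\dots$, let $A_j$ take one sample, where $2^{j-1}$ is the largest power of two dividing $t$. Return the first answer that any copy gives. Note that $A_j$ has had $s$ turns by time $2^js$.

Let $B$ be the bound (1) for confidence $\delta$, including its constant. Since $\ln(e+\ln\Delta_i^{-1})\ge1$, the bound for confidence $\delta/2^j$ is at most $(j+1)B$. Say that $A_j$ *succeeds* if, run on its own, it outputs arm 1 within $(j+1)B$ samples. By Theorem 1.1, it fails with probability at most $\delta/2^j$. So with probability at least $1-\delta$ every copy succeeds, and then arm 1 is returned.

Let $J$ be the least index of a copy that succeeds. By independence, $\Pr[J\ge j]\le\prod_{l<j}2^{-l}=2^{-j(j-1)/2}$, so $J$ is almost surely finite. The combined algorithm stops within $2^J(J+1)B$ samples. Its expected number of samples is therefore at most
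$$B\sum_{j\ge1}(j+1)\,2^{\,j-j(j-1)/2}=O(B).\qquad∎$$
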